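# The maximum number of facets of the set covering polyhedron of circular matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Nasini and Tolomei described the set covering polyhedra of the circulant matrices $C^k_{2k}$ and $C^k_{3k}$ by boolean and minor inequalities. We show that the second family is extremal: for large $k$, the polyhedron of $C^k_{3k}$ has more facets than that of any other circular matrix with $3k$ columns. The maximum number of facets for $n$ columns is $\Theta(3^{n/3})$. Moreover, for every circular matrix, all but $1.44^{\,n+o(n)}$ facets come from minimal transversals of the family of minimum covers.

## 1. Introduction

For a $0,1$ matrix $A$ with $n$ columns and a cost vector $c$, the *weighted set covering problem* is
$$\min\{c^Tx:\ Ax\ge \mathbf 1,\ x\in\{0,1\}^n\}.$$
The convex hull $Q(A)$ of its feasible solutions is the *set covering polyhedron* of $A$. Its facets are understood for few classes of matrices. One of them is the class of *circular* matrices, whose rows are cyclic intervals. It contains the *circulant* matrices $C_n^k$, whose rows are all the cyclic intervals of length $k$.

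Cornuéjols and Novick [8] determined the ideal circulant matrices, and Bouchakour et al. [7] described $Q(C_n^3)$. Argiroffo and Bianchi [2] obtained facets from certain circulant minors. After Aguilera [1] had characterized these minors, Bianchi, Nasini and Tolomei [4] attached an inequality to each of them. In [5] the same authors proved that, for $s=2,3$, every non boolean facet of $Q(C^k_{sk})$ is given by
$$2\sum_{i\in W}x_i+\sum_{i\notin W}x_i\ge s+1,$$
where $W$ contains one element of each minimum cover.

Tolomei and Torres [13] then found circulant matrices that need larger coefficients. Finally, building on [3, 9], Bianchi, Nasini, Tolomei and Torres [6] described $Q(A)$ for all circular matrices in terms of circuits of a digraph.

Here we ask which circular matrix with $n$ columns has the most facets. The description in [6] bounds their number by $2^n$ times a polynomial, and we know of no better bound in the literature.

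We prove that the answer is one of the families in [5]. The polyhedron $Q(C^k_{3k})$ has
$$3^k-3\binom{k+3}{4}+3k^2+6k$$
facets. For large $n$, every other circular matrix with $n$ columns gives at most $0.99\cdot 3^{n/3}$ facets. The reason is that inequalities of the kind found in [5] obey a bound like that of Moon and Moser [12] for maximal cliques, while the number of all other facets obeys an exponentially smaller bound.

## 2. Notation, definitions and preliminary results

Columns are indexed by $\mathbb Z_n$, and a $0,1$ vector is identified with its support. We write $x(W)=\sum_{i\in W}x_i$ and $|x|=x(\mathbb Z_n)$, and $\chi_W$ is the incidence vector of $W$.

Throughout, $A$ is a *circular matrix*: each row is a cyclic interval with at least $2$ and at most $n-1$ elements, and no row contains another. The order of the rows is ignored, and $\kappa$ denotes the size of a smallest row. A *cover* is a set of columns meeting every row, and $\tau(A)$ is the minimum size of a cover.

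The polyhedron $Q(A)$ is full dimensional, and $f(A)$ denotes its number of facets. The *boolean inequalities* are $x_i\ge0$, $x_i\le1$ and the rows of $Ax\ge\mathbf 1$. There are at most $3n$ of them. A facet is *proper* if it is defined neither by a boolean inequality nor by the *rank constraint* $|x|\ge\tau(A)$. A *root* of a facet is a cover lying on it.

We often unroll the circle. A set of columns then becomes an $n$-periodic subset of $\mathbb Z$. Each row becomes a family of integer intervals $[\ell+in,e+in)$, which we also call rows. The row $[\ell,e)$ *starts* at $\ell$. Since no row contains another, left ends and right ends order the rows in the same way.

The digraph $F(A)$ has vertex set $\mathbb Z_n$ and three kinds of arcs:

- a *row arc* $(\ell,e)$, of length $e-\ell$, for each row $[\ell,e)$;
- a *forward arc* $(c,c+1)$, of length $1$, for each column $c$;
- a *reverse arc* $(c+1,c)$, of length $-1$, for each column $c$.

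A closed walk has total length $pn$ for an integer $p$, its *winding number*. Suppose that it uses $a$ row arcs, uses $(c+1,c)$ exactly $w_c$ times and uses $(c,c+1)$ exactly $v_c$ times. Counting its passages over column $c$ gives
$$\#\{\text{rows of the walk containing }c\}=p+w_c-v_c. \tag{1}$$
Adding the constraints of these rows, we get
$$w^Tx\ge a-p|x|\qquad\text{whenever } x\ge 0,\ Ax\ge\mathbf 1. \tag{2}$$
A *circuit* is a simple directed cycle. For a circuit with $a\geq1$ we have $w=\chi_W$ and $v=\chi_V$ for disjoint sets $W$ and $V$.

Since $Q(A)$ is the intersection of its dominant with the unit cube, Theorem 4.8 and Section 5 of [6] give the following.

**Theorem 1** ([6]). *Every non boolean facet of $Q(A)$ is defined by an inequality*
$$x(W)+r|x|\ge r(t+1), \tag{3}$$
*where $W$ comes from a circuit of $F(A)$ with winding number $p$ and with $a=tp+r$ row arcs, $1\le r<p$.*

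For a proper facet we have $\emptyset\ne W\ne\mathbb Z_n$, and the facet determines $W$, $r$ and $t$. We call $t$ its *level*. A proper facet of level $t$ is a *transversal facet* if $A$ has $t$ pairwise disjoint rows.

Section 3 collects properties of proper facets. In Section 4 we bound the number of transversal facets and count them exactly for $C^k_{sk}$. Section 5 gives two bounds for the remaining facets, one useful when $\kappa$ is small and one when it is large. These results are combined in Section 6.

## 3. Properties of the proper facets of $Q(A)$

In this section (3) defines a proper facet.

**Lemma 2.**

1. *Every root satisfies either $|x|=t$ and $x(W)=r$, or $|x|=t+1$ and $x(W)=0$.*
2. *There is a root of size $t+1$, and every $c\in W$ belongs to a root of size $t$.*
3. *$t<2n/\kappa$.*

*Proof.* A root satisfies $x(W)=r(t+1-|x|)$, so $|x|\le t+1$. By (2) it also satisfies $x(W)\ge r+p(t-|x|)$. Since $p>r$, this gives $|x|\ge t$ and proves item 1.

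The facet is contained neither in the hyperplane $|x|=t$ nor in a hyperplane $x_c=0$. This gives item 2.

All coefficients of (3) are positive, so roots are minimal covers. Unroll a root of size $t$ into an increasing sequence $(X_i)$. Each $X_i$ is the only term in some row, so $X_{i+1}-X_{i-1}>\kappa$. Summing over a period gives $2n>t\kappa$. ∎

We now choose the circuit conveniently.

**Lemma 3.** *The circuit in Theorem 1 can be chosen so that no row of $A$ starts at an element of $V$.*

*Proof.* Unroll the given circuit. Let $[\ell_j,e_j)$, $0\le j\le a$, be its rows in the order in which they are traversed, so that row $a$ is row $0$ translated by $pn$. The circuit goes monotonically from $e_{j-1}$ to $\ell_j$. Hence the intervals $[\ell_j,e_{j-1})$, $1\le j\le a$, some of them empty, partition $W$ modulo $n$. As $W\neq\emptyset$, we may assume $\ell_a<e_{a-1}$.

For $j=1,\dots,a-1$ in turn, if $\ell_j\ge e_{j-1}$, replace row $j$ by the first row of $A$ starting at or after $e_{j-1}$. The interval $[\ell_j,e_{j-1})$ stays empty and $e_j$ does not increase, so none of the intervals grows. Joining consecutive rows monotonically gives a closed walk with the same $a$ and $p$, and with $w\le\chi_W$.

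For a root $x$ of size $t$, (2) gives $r\le w^Tx\le x(W)=r$. By Lemma 2, $w=\chi_W$. Thus no interval has shrunk, and in particular $\ell_a<e_{a-1}$ still holds. It follows that no row of $A$ starts at the tail of a forward arc of the new walk.

Decompose this walk into circuits with parameters $a_i,p_i,w^i$, and put $r_i=a_i-tp_i$. Then $\sum_iw^i=\chi_W$ and $\sum_ir_i=r$. A root of size $t$ satisfies $(w^i)^Tx\ge r_i$ for every $i$, and summing shows that equality holds. A root of size $t+1$ satisfies $(w^i)^Tx=0$. Hence all roots satisfy
$$(w^i)^Tx+r_i|x|=r_i(t+1).$$
Consequently $w^i+r_i\mathbf 1=\mu_i(\chi_W+r\mathbf 1)$ for some $\mu_i$. A column outside $W$ gives $r_i=\mu_ir$, and so $w^i=\mu_i\chi_W$.

Choose $i$ with $w^i\ne0$. Then $w^i=\chi_W$ and $a_i=tp_i+r$. Applying (2) to a root of size $t+1$ gives $p_i\ge r$. If $p_i=r$, then (3) coincides with (2) and is implied by the boolean inequalities. Hence $p_i>r$, and circuit $i$ is as required. ∎

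For every proper facet we fix such a circuit. By (1) and the relation $a=tp+r$, its rows and its winding number determine the facet.

From now on the unrolled rows of a circuit are numbered *from left to right*, as $[\ell_j,e_j)$ with $j\in\mathbb Z$. Thus $\ell_{j+a}=\ell_j+n$ and $e_{j+a}=e_j+n$. The next lemma is a form of the block structure of circuits used in [6].

**Lemma 4.** *For every circuit with $a,p\ge1$ and every $j$, we have $e_{j-1}<\ell_{j+p}$ and $[e_j,\ell_{j+p})\subseteq V$.*

*Proof.* If $\ell_{j+p}<e_{j-1}$, then $\ell_{j+p}$ lies in the $p+2$ rows $j-1,\dots,j+p$, contrary to (1). If $\ell_{j+p}=e_{j-1}=c+1$, then $c$ lies in the $p+1$ rows $j-1,\dots,j+p-1$, so $c\in W$. Both a reverse arc and a row arc of the circuit then leave $c+1$, which is impossible.

A column in $[e_j,\ell_{j+p})$ lies only in rows among $j+1,\dots,j+p-1$. By (1) it belongs to $V$. ∎

For $c\in\mathbb Z$, let $h(c)$ be the left end of the last row $[\ell,e)$ of $A$ with $e\le c$. The function $h$ is nondecreasing, and $h(c+n)=h(c)+n$. A *$t$-sequence* is an integer sequence $X=(X_i)_{i\in\mathbb Z}$ such that
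$$X_{i+t}=X_i+n\quad\text{and}\quad X_{i-1}\ge h(X_i)\qquad\text{for all } i.$$

An unrolled cover of size $t$, listed increasingly, is a $t$-sequence. Conversely, a $t$-sequence meets every row $[\ell,e)$. Indeed, take $i$ with $X_{i-1}<\ell\le X_i$. Then $h(X_i)<\ell$, so $X_i<e$.

Let $w(X)$ and $v(X)$ count the indices $i\in\mathbb Z_t$ with $X_i\in W$ and with $X_i\in V$, respectively. We call $X$ *tight* if $w(X)=r$. For the circuit of the facet, put
$$\lambda(c)=\max\{j:\ell_j\le c\},\qquad \rho(c)=\max\{j:e_j\le c\}.$$
Then $\lambda(c)-\rho(c)$ is the number in (1). Also $\lambda(h(c))=\rho(c)$, since a row $[\ell,e)$ has $e\le c$ exactly when $\ell\le h(c)$.

**Lemma 5.**

1. *Every $t$-sequence satisfies*
$$w(X)-r=v(X)+\sum_{i=1}^t\bigl(\lambda(X_{i-1})-\rho(X_i)\bigr), \tag{4}$$
*and every term on the right is nonnegative.*
2. *The termwise minimum $X\wedge Y$ and maximum $X\vee Y$ of two $t$-sequences are $t$-sequences. They are tight if $X$ and $Y$ are.*
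3. *For every integer $c\in W$ and every index $i$, there is a tight $Y$ with $Y_i=c$.*

*Proof.* By (1), $\sum_{i=1}^t(\lambda(X_i)-\rho(X_i))=tp+w(X)-v(X)$. Since $\lambda(X_t)=\lambda(X_0)+tp+r$, this is (4). Moreover $\lambda(X_{i-1})\ge\lambda(h(X_i))=\rho(X_i)$.

The first part of item 2 follows from the monotonicity of $h$. The second follows from item 1 and the identity $w(X\wedge Y)+w(X\vee Y)=w(X)+w(Y)$. Item 3 follows from Lemma 2 by shifting indices. ∎

## 4. Transversal facets and the polyhedron $Q(C^k_{sk})$

Suppose that $Q(A)$ has a transversal facet of level $t$. Then $A$ has $t$ disjoint rows and a cover of size $t$, so $\tau(A)=t$. Unroll these rows as $R_i$, $i\in\mathbb Z$, from left to right.

The minimum covers are exactly the $t$-sequences with $X_i\in R_i$ for all $i$. By Lemma 5 they form a subset of $R_1\times\dots\times R_t$ closed under $\wedge$ and $\vee$. A *transversal* of a family of sets is a set meeting all its members.

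**Theorem 6.** *Every transversal facet is defined by $x(W)+|x|\ge\tau(A)+1$, where $W$ is a minimal transversal of the family of minimum covers.*

*Proof.* By Lemma 2, every element of $W$ lies in some $R_i$. Give $c\in W\cap R_i$ the colour $\lambda(c)-ip \pmod r$. This depends only on $c$ modulo $n$, because $a-tp=r$.

Let $X$ be a minimum cover and put $m_i=\lambda(X_i)-ip$. Then $m_t=m_0+r$, and
$$m_i-m_{i-1}\le\lambda(X_i)-\rho(X_i)-p.$$
By (1), the sequence $(m_i)$ increases by at most one at each step, and only when $X_i\in W$. Hence each of $m_0+1,\dots,m_0+r$ is attained at an index with $X_i\in W$. So each of the $r$ colour classes is a transversal of the minimum covers.

For any such transversal $W'$, the inequality $x(W')+|x|\ge t+1$ is valid. Inequality (3) is the sum of these inequalities over the colour classes. As it defines a facet, each summand is a multiple of it, so each class equals $W$ and $r=1$.

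If a proper subset of $W$ were a transversal, (3) would be the sum of its inequality and some nonnegativity constraints. This is impossible for a proper facet. ∎

The next proof combines the uppermost path argument of Ford and Fulkerson [11] with the inequality $d\le3^{d/3}$ underlying [12].

**Lemma 7.** *Let $R_1,\dots,R_t$ be disjoint linearly ordered subsets of an $n$-set $E$, and let $\mathcal M\subseteq R_1\times\dots\times R_t$ be closed under $\wedge$ and $\vee$. Then $\mathcal M$ has at most $3^{n/3}$ minimal transversals. It has at most $0.988\cdot3^{n/3}$ unless it is a partition of $E$ into triples.*

*Proof.* Let $T(\mathcal M,U)$ count the minimal transversals contained in $U\subseteq E$. If $\mathcal M$ is empty, this number is $1$.

Otherwise let $X$ be the least member of $\mathcal M$. A minimal transversal $W$ contains exactly one element of $X$. Indeed, suppose that it contains two, $b$ and $c$. By minimality there are members $Y,Y'$ with $Y\cap W=\{b\}$ and $Y'\cap W=\{c\}$. Since $X$ is least, $Y\wedge Y'$ contains both $b$ and $c$. Then $Y\vee Y'$ misses $W$, a contradiction.

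The family $\mathcal M_c=\{Y\in\mathcal M:c\notin Y\}$ is again closed under $\wedge$ and $\vee$. If $W\cap X=\{c\}$, then $W\setminus\{c\}$ is a minimal transversal of $\mathcal M_c$. Hence
$$T(\mathcal M,U)\le\sum_{c\in X\cap U}T(\mathcal M_c,U\setminus X). \tag{5}$$
With $d=|X\cap U|$, induction on $|\mathcal M|$ gives
$$T(\mathcal M,U)\le d\cdot3^{(|U|-d)/3}\le3^{|U|/3}.$$
If $d\ne3$, the last bound improves by the factor $\gamma=2\cdot 3^{-2/3}<0.962$.

We prove the second statement by induction on $n$. It is clear if $\mathcal M=\emptyset$, and we have just proved it for $t\neq3$. Let $t=3$.

If $X$ is disjoint from all other members, then $\mathcal M_c=\mathcal M\setminus\{X\}$ for each $c\in X$. We conclude by (5) and the induction hypothesis on $E\setminus X$.

Otherwise, let $Y\ne X$ be a member meeting $X$, and choose $c\in X\setminus Y$. The least member of $\mathcal M_c$ lies between $X$ and $Y$, so it has at most two elements outside $X$. Thus $T(\mathcal M_c,E\setminus X)\le\gamma\,3^{(n-3)/3}$. Now (5) gives $T(\mathcal M,E)\le\frac{2+\gamma}{3}\,3^{n/3}<0.988\cdot3^{n/3}$. ∎

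**Theorem 8.** *If $A$ is not of the form $C^k_{3k}$, then $Q(A)$ has at most $0.988\cdot3^{n/3}$ transversal facets.*

*Proof.* Suppose it has more. By Theorem 6 and Lemma 7, $n=3k$ and the minimum covers partition the columns into $k$ triples. So $R_1,R_2,R_3$ partition the columns into intervals of size $k\ge2$.

Any two minimum covers are comparable, since otherwise their meet would be a third minimum cover intersecting them. Hence the minimum covers are the sets $\{c,c+k,c+2k\}$. Every row meets all of them and thus has at least $k$ elements.

For each $c$, the set $\{c-1,c+k,c+2k\}$ is not a cover. The only interval of size at least $k$ that it misses is $[c,c+k)$, so this interval is a row. As no row contains another, $A=C^k_{3k}$. ∎

We next count the facets of $Q(C^k_{sk})$. In the proof below, the facet property for $p\ge2$ is a case of a theorem in [4], and the absence of other levels for $s\le3$ is the main result of [5]. We include short arguments for both.

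**Theorem 9.** *Let $s\ge2$ and $k\ge3$. The number of proper facets of level $s$ of $Q(C^k_{sk})$ is*
$$s^k-s\binom{k+s}{s+1}+sk(k-1).$$
*There are no other proper facets if $s\le3$, and there are $O(k^{s^2-s-1})$ others for fixed $s\geq4$.*

*Proof.* The matrix has $s$ disjoint rows, and its minimum covers are the $k$ residue classes modulo $k$. By Theorem 6, we must decide for which of the $s^k$ sets $W$ with one element in each class the valid inequality $x(W)+|x|\ge s+1$ defines a facet.

For $c\in W$, let $c'$ be the element of $W$ congruent to $c-1$ modulo $k$. Go from $c$ to $c'+1$ by between $0$ and $s-1$ row arcs, and then take the reverse arc to $c'$. These paths form a circuit with reverse set $W$ and with $V=\emptyset$. Its length is $(a-1)k$, so $a=sp+1$ with $p\ge0$.

If $p=0$, then $W$ is a row and the inequality is the sum of this row constraint and $s$ disjoint ones. If $p=1$, it is the sum of the row constraints of the circuit. In neither case does it define a proper facet.

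Let $p\ge2$. No $e_j$ is in $W$, since the circuit enters $e_j$ by a row arc. Lemma 4 gives $\ell_{j+p}\le e_j$, that is, $e_{j+p}\le e_j+k$. Also $e_{j+sp}=e_{j-1}+n$. For $c\in[e_j,e_{j+1}]\setminus W$ we have $e_{j-1}<c<e_{j+p}$ and $c\le e_{j-1+p}\le e_{j-1}+k$. Therefore
$$\{c,e_{j+p},e_{j+2p},\dots,e_{j+sp}\}$$
is a cover of size $s+1$ avoiding $W$, and it satisfies the inequality with equality.

Let $\pi^Tx=\pi_0$ hold on the face defined by the inequality. Varying $c$ and $j$ shows that $\pi$ has a constant value $\mu$ outside $W$ and that $\pi_0=(s+1)\mu$. The minimum covers also lie on the face, and they give $\pi=2\mu$ on $W$. So the face is a facet.

A set $W$ is specified by its element in one fixed class, together with the numbers of row arcs used in the $k$ classes. These numbers form an arbitrary element of $\{0,\dots,s-1\}^k$ with sum congruent to $1$ modulo $s$. There are $k$ such tuples with sum $1$, and $\binom{k+s}{s+1}-k^2$ with sum $s+1$. This proves the formula.

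Any other proper facet has level $t\ge s+1$. Its circuit has $V=\emptyset$ by Lemma 3, so $|W|=k(a-sp)$. Since $|W|<n$, we get
$$p+1\le a-sp\le s-1.$$
As $p\geq2$, this forces $s\ge4$. It also gives $p\le s-2$ and $a\le s^2-s-1$. The facet is determined by $p$ and these $a$ rows, and the bound follows. ∎

For $k\geq3$, all $9k$ boolean inequalities define facets of $Q(C^k_{3k})$ and the rank constraint does not (see [5]). Hence
$$f(C^k_{3k})=3^k-3\binom{k+3}{4}+3k^2+6k. \tag{6}$$

## 5. The remaining facets

We reconstruct a facet by a sequence of choices, in which a choice among $d$ options uses up at least $d$ columns. This alone would give the growth rate $3^{1/3}$. We gain because different options lead to different numbers of options later, so these numbers cannot all be $3$. The gain is recorded by weights, in the spirit of measure and conquer [10]. Put
$$\beta=1.44<3^{1/3},\qquad \varphi(d)=\begin{cases}29&d=3,\\10d&d\ne3,\end{cases}\qquad \psi(d)=\varphi(d)\beta^{-d}.$$

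**Lemma 10.** *The sum of the values of $\psi$ at $d$ or fewer distinct positive integers is at most $\varphi(d)$.*

*Proof.* We have $\psi(1)<6.95$, $\psi(2)<9.65$, $\psi(3)<9.72$ and $\psi(4)<9.31$, and $\psi$ decreases from $4$ on. So every value is less than $10$, and the values at any three distinct integers sum to less than $29$. ∎

The first bound is obtained by reading the rows of the circuit from left to right.

**Theorem 11.** *$Q(A)$ has at most $n\,2^{\kappa}\beta^n$ proper facets.*

*Proof.* Fix a smallest row $[u,u+\kappa)$ of $A$. Every row containing $u$ has its right end in $(u,u+\kappa]$, so there are at most $\kappa$ such rows.

Consider the circuit of a proper facet. By Lemma 3, $u\notin V$, so we can number its rows in such a way that rows $1,\dots,p$ contain $u$. There are at most $2^\kappa$ choices for $p$ together with these rows, and at most $n$ for row $0$. Fix these initial data. It suffices to show that at most $\beta^n$ facets share them.

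Put $d_j=e_j-e_{j-1}$. By Lemmas 3 and 4, row $j+p$ either starts strictly between $e_{j-1}$ and $e_j$, or is the first row of $A$ starting at or after $e_j$. So rows $j-1$ and $j$ leave at most $d_j$ candidates for it. Different candidates have different right ends, and hence give different values of $d_{j+p}$.

Now generate rows at random from the initial data. At step $j=1,2,\dots$, choose each candidate with $d_{j+p}\geq1$ with probability $\psi(d_{j+p})/\varphi(d_j)$. By Lemma 10 these probabilities sum to at most one. With the remaining probability, abort. Stop as soon as $e_{j+p}\ge e_p+n$.

The circuit of a facet corresponds to a run that stops at step $a$. Its sequence $(d_j)$ has period $a$ and sums to $n$ over a period. So this run has probability
$$\prod_{j=1}^a\frac{\varphi(d_{j+p})\beta^{-d_{j+p}}}{\varphi(d_j)}=\beta^{-n}.$$
Different facets give mutually exclusive runs, and the theorem follows. ∎

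When $\kappa$ is large, the factor $2^\kappa$ is too costly, and we instead move a tight sequence around the circle. For the rest of this section, assume that $A$ has no $t$ pairwise disjoint rows. Then the $t$-th iterate of $h$ satisfies
$$h^t(c)<c-n\qquad\text{for every }c. \tag{7}$$
Otherwise the rows starting at $h(c),\dots,h^t(c)$ would be disjoint subintervals of $[c-n,c)$.

Let $X$ be a $t$-sequence and $j$ an index. Let $d\ge1$ be least such that $h^d(X_j+1)\le X_{j-d}$. By (7), $d\le t$. Put $I=\{j-d+1,\dots,j\}$, and define $X'$ by
$$X'_{j-i}=h^i(X_j+1)\qquad(0\le i<d).$$
Make the same change in every period, and leave the other terms unchanged. We call $X'$ the *push of $X$ at $j$*. It has *length* $d$ and *moves* the indices of $I$, taken modulo $t$.

We have $X'_i>X_i$ for $i\in I$. By the definition and the monotonicity of $h$, the push $X'$ is the least $t$-sequence $Y\ge X$ with $Y_j>X_j$.

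**Lemma 12.** *Let $X$ be tight for a proper facet of level $t$, and let $X'$ be its push at $j$. Suppose that $j$ is the only index $i\in I$ with $X_i\in W$. Then:*

1. *$X'$ is tight, so exactly one $i\in I$ has $X'_i\in W$.*
2. *$W\cap[X_i,X'_i)=\emptyset$ for every $i\in I\setminus\{j\}$.*

*Proof.* All terms on the right of (4) vanish for $X$. Since $X_j\in W$, the circuit leaves $X_j+1$ by a reverse arc. Hence $X'_j\notin V$ and $\lambda(X'_j)=\lambda(X_j)$. The other new terms are left ends of rows, so they are not in $V$ by Lemma 3. Thus $v(X')=0$.

If $i-1\in I\setminus\{j\}$ modulo $t$, then $X'_{i-1}=h(X'_i)$, so $\lambda(X'_{i-1})=\rho(X'_i)$. For every other $i$,
$$\lambda(X'_{i-1})=\lambda(X_{i-1})=\rho(X_i)\le\rho(X'_i).$$
By Lemma 5, $X'$ is tight.

For item 2, suppose that $c\in W\cap[X_i,X'_i)$ with $i\in I\setminus\{j\}$. Take a tight $Y$ with $Y_i=c$. Replacing it by $Y\vee X$, we may assume $Y\ge X$. Since $Y\not\ge X'$, we have $Y_j=X_j$.

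Let $\widetilde Y$ agree with $X$ on the moved indices and with $Y$ elsewhere. If $m-1\in I\setminus\{j\}$ modulo $t$, the condition $\widetilde Y_{m-1}\ge h(\widetilde Y_m)$ is inherited from $X$. Otherwise $\widetilde Y_{m-1}=Y_{m-1}\ge h(Y_m)\ge h(\widetilde Y_m)$. So $\widetilde Y$ is a $t$-sequence.

On $I$, the sequence $Y$ has at least two terms in $W$ and $\widetilde Y$ has one. Hence $w(\widetilde Y)<r$, contradicting Lemma 5. ∎

**Theorem 13.** *If $A$ has no $t$ pairwise disjoint rows, then $Q(A)$ has at most $(11n)^t\beta^n$ proper facets of level $t$.*

*Proof.* Fix a cover of size $t$, unroll it into an increasing sequence $X^0$, and put $Z_i=X^0_{i+1}$. Fix also $P\subseteq\mathbb Z_t$. Let $\mathcal F$ be the family of proper facets of level $t$ that have this cover as a root and satisfy $\{i:Z_i\in W\}=P$. They all have $r=|P|$, so we identify them with their sets $W$. We shall prove
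$$|\mathcal F|\le10^{r}\beta^n. \tag{8}$$
Summing over $P$ and over the at most $n^t$ covers then gives the theorem.

*States.* An index $i$ is *regular* for a $t$-sequence $X$ if $h(X_i+1)=X_{i-1}+1$. A *state* $S$ consists of a $t$-sequence $X$ with $X^0\le X\le Z$, together with $r$ disjoint subsets of $\mathbb Z_t$ called *windows*. Each window is assigned one of three types, and its type gives it a value:

- a *plain* window is a singleton, and has value $10$;
- a *marked* window is a singleton $\{i\}$ such that $i$ is not regular and $i-1$ lies in no window, and has value $9$;
- a *triple* window consists of three distinct indices $i-2,i-1,i$ with $i-1$ and $i$ regular, and has value $29$.

A set $W\in\mathcal F$ *fits* $S$ if the indices $i$ with $X_i\in W$ consist of exactly one index from each window. We call these the *$W$-indices*. In this case $X$ is tight for $W$.

Let $N(S)$ be the number of different intersections of fitting sets with $\bigcup_i[X_i,Z_i]$. Let $\nu(S)$ be the product of the values of the windows, and put $\Delta(X)=\sum_{i=1}^t(Z_i-X_i)$. We claim that
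$$N(S)\le\nu(S)\,\beta^{\Delta(X)}. \tag{9}$$
Taking $X=X^0$ and the plain windows $\{i+1\}$, $i\in P$, gives (8). We prove (9) by induction on $\Delta(X)$, assuming that some set fits $S$.

Call a window *finished* if it contains an index $i\in P$ with $X_i=Z_i$. This index is then its $W$-index for every fitting $W$. The $W$-index $j$ of an unfinished window satisfies $X_j<Z_j$, so the push at $j$ satisfies $X'\le Z$.

*The case in which all windows are finished.* This includes the case $\Delta(X)=0$. Here $X_i=Z_i$ for all $i\in P$. Suppose that a fitting $W$ contains some $c\in[X_i,Z_i]$ with $i\notin P$. Take a tight $Y$ with $Y_i=c$. Then $(Y\vee X)\wedge Z$ is tight, but its terms at $i$ and at all $r$ indices of $P$ lie in $W$. This is impossible, so $N(S)=1$.

*Choice of a window.* Now suppose that some window is unfinished. Call an index of a window *free* if the push at that index moves no index of another window.

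By regularity, the pushes at the three indices of a triple window have three consecutive lengths and move the same indices outside the window. So in every window either all indices are free or none is.

We show that some unfinished window is free. Fix a fitting $W$, and let $j$ be the $W$-index of an unfinished window that is not free. The push at $j$ moves the last index of another window. A push that moves a regular index $i$ also moves $i-1$, so the whole of that window is moved. In particular, the push moves the nearest $W$-index $j'<j$. Therefore
$$h^{j-j'}(X_j+1)\ge X_{j'}+1.$$
Since $X'\le Z$, the window of $j'$ is unfinished too. If no unfinished window were free, repeating this step $r$ times would give $h^t(X_j+1)\ge X_j+1-n$, contrary to (7).

Fix an unfinished free window $J$, and denote its value by $\nu(J)$.

*Branching.* Consider an index $j\in J$ that is a $W$-index for some fitting $W$. Let $X'$ be the push at $j$, with moved set $I$ and length $d$. Partition $I$ into windows as follows:

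- if $d\ne3$, use $d$ plain windows;
- if $d=3$ and both $j-1$ and $j$ are regular for $X'$, use one triple window;
- otherwise, use one marked window, at a non regular index among $j-1$ and $j$, and two plain windows.

In every case the values sum to $\varphi(d)$.

Replacing $X$ by $X'$ and $J$ by any one of these windows gives a state. To see this, note that the other windows are disjoint from $I$, and that the conditions on a triple window involve only its own terms. If $\{i\}\neq J$ is an old marked window, then $i\notin I$ and $i-1\ne j$, so $i-1\notin I$ and its conditions persist. Finally, the index preceding a new marked window lies in $I$, and hence in no window of the new state.

By Lemma 12, every $W$ that fits $S$ with $W$-index $j$ fits one of these new states. The same lemma determines $W$ on the intervals $[X_i,X'_i)$. Put $m=\Delta(X)-\Delta(X')\ge d$. By induction, the index $j$ contributes to $N(S)$ at most
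$$\nu(S)\,\beta^{\Delta(X)}\cdot\frac{\varphi(d)\beta^{-m}}{\nu(J)}.$$
It remains to check that the numbers $\varphi(d)\beta^{-m}\le\psi(d)$, summed over the possible $j\in J$, give at most $\nu(J)$.

If $J$ is plain, there is one term, and it is at most $10$. If $J$ is a triple, the lengths $d$ are distinct, and Lemma 10 bounds the sum by $29$.

If $J=\{j\}$ is marked, there are two cases. If $h(X_j+1)\le X_{j-1}$, then $d=1$ and the term is $\psi(1)<9$. If $h(X_j+1)\ge X_{j-1}+2$, then $m\ge d+1$ and the term is at most $10/\beta<9$. This proves (9). ∎

## 6. The circular matrices with the most facets

We first combine the two bounds of Section 5.

**Theorem 14.** *For every circular matrix $A$ with $n$ columns, the number of facets of $Q(A)$ that are not transversal facets is at most*
$$2^{O(\sqrt{n\log n})}\cdot1.44^{\,n},$$
*with an absolute implied constant.*

*Proof.* At most $3n+1$ facets are not proper. If $\kappa\le\sqrt{n\log n}$, apply Theorem 11. Otherwise every level is less than $2\sqrt{n/\log n}$ by Lemma 2. In that case we sum the bound of Theorem 13 over the levels $t$ for which $A$ has no $t$ disjoint rows. ∎

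In particular, this bound holds for $f(A)$ itself whenever $A$ does not have $\tau(A)$ pairwise disjoint rows. We can now prove the main result.

**Theorem 15.** *There is an $n_0$ such that every circular matrix $A$ with $n\ge n_0$ columns that is not of the form $C^k_{3k}$ satisfies*
$$f(A)\le0.99\cdot3^{n/3}.$$
*For all large $k$, $C^k_{3k}$ is the unique circular matrix with $3k$ columns that maximizes $f$. For general $n$, the maximum of $f$ is $\Theta(3^{n/3})$.*

*Proof.* Since $1.44<3^{1/3}$, Theorems 8 and 14 give $f(A)\le(0.988+o(1))\,3^{n/3}$, uniformly over $A\neq C^k_{3k}$. By (6), $f(C^k_{3k})=3^k-O(k^4)$. This proves the first two statements and the upper bound in the third.

For $n=3k+1$ or $n=3k+2$, insert one or two adjacent copies of a column of $C^k_{3k}$. The resulting matrix is circular. Every proper facet extends to a facet by giving each copy the coefficient of the original column. Indeed, the old roots remain roots, and replacing that column by a copy in a root containing it gives one further affinely independent root per copy. So the new matrix has at least $3^k-O(k^4)$ facets. ∎

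We have not tried to optimize $n_0$ or the constants $0.99$ and $1.44$. Some lower bound on $n$ is needed, since for small $n$ the boolean facets alone can outnumber $3^{n/3}$.

Counting the circuits of $F(A)$ would not suffice for Theorem 15. For $C^k_{2k+1}$, multiplication by $-2$ turns the row arcs and the reverse arcs into steps $+1$ and $+2$ on $\mathbb Z_n$. This gives $\Omega(1.6^n)$ circuits without forward arcs.

Finally, the closed neighbourhoods of a circular interval graph are cyclic intervals. After redundant rows are removed, they form either a circular matrix in our sense or an interval matrix, and the latter has only boolean facets. Hence, for large $n$, the dominating set polytope of a circular interval graph on $n$ vertices has at most $3^{n/3}$ facets. This bound is asymptotically attained by the webs with closed neighbourhood matrix $C^k_{3k}$, $k$ odd.
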